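# Inverse optimization for the recovery of constraint parameters under cost restrictions and multiple observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Kaw showed that a constraint matrix minimizing the duality gap of an observed solution can be recovered by solving $m$ convex problems, one per constraint. Their theorem requires an unrestricted cost vector and a single observation. We extend it to $r$ restrictions on the cost vector or $r$ further noisy observations. For fixed $r$ and a least-squares penalty, $\Theta(m^{r+1}\varepsilon^{-r/2})$ convex problems are necessary and sufficient for accuracy $\varepsilon$. The case $r=0$ is their theorem, whose count we show to be exactly optimal. We then classify exact recovery when the matrix is subject to interval bounds and $k$ linear inequalities. It is polynomial if $k=0$, if $r=0$, or if both are fixed. It is NP-complete if only $r\ge1$ is fixed. If $r$ is unbounded, it is complete for the existential theory of the reals, already for $k=1$.

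*Keywords:* linear programming, inverse optimization, robust optimization, computational complexity

## 1. Introduction

In inverse optimization (IO), a decision is observed and one seeks parameters of a *forward problem* that explain it. For a linear forward problem with a known feasible set, the classical search for a cost vector is a convex problem (Ahuja and Orlin, 2001). When the constraint matrix is unknown, its entries multiply the dual variables and convexity is lost.

Chan and Kaw (2020, Theorem 1) overcame this difficulty under arbitrary convex side constraints on the matrix. They showed that the duality gap is minimized by making the surplus of one row as small as possible and taking that row as the cost vector. The argument fails if the row is not an acceptable cost vector. Their conclusion names three extensions of unknown tractability: side constraints on the cost vector, multiple noisy observations, and nonlinear forward problems.

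Existing exact methods for such extensions need special structure. Ghobadi and Mahmoudzadeh (2021) allow a known cost and several observations. They secure optimality through a constraint whose normal is the cost vector, which side constraints on the matrix need not permit. Ren et al. (2025) give convex or mixed-integer reformulations for restricted families of feasible sets and use local descent otherwise. The closest result is that of Rada et al. (2019): if the coefficients of an inequality-constrained problem vary independently in intervals, one linear program decides whether a given point can be made optimal.

On the negative side, Rada et al. prove NP-hardness when the forward problem has interval equations, and Kurtz et al. (2024) prove it when the target is a polyhedron instead of a point. Buchheim and Duer (2025) classify inverse problems with a variable objective and right-hand side, and place them in NP. The complexity of linear programs with a parametric matrix is studied by Boveroux et al. (2026).

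In this paper, we embed the model of Chan and Kaw in a family indexed by the number $r$ of cost restrictions or further observations. We generalize their solution method to every $r$ and prove lower bounds on the number of convex problems required. We also determine when the problem can be solved exactly.

### 1.1. Motivating applications

Both applications discussed by Chan and Kaw call for these extensions. An analyst who infers network parameters from electricity market outcomes (Birge et al., 2017) usually knows something about costs, such as their signs. In radiation therapy, objective weights must be nonnegative, and several acceptable plans may be on record. In either setting, a single row of the matrix is unlikely to be a plausible objective.

### 1.2. Organization of paper and overview of main results

Section 2 treats arbitrary convex side constraints and counts convex problems (Table 1). Section 3 treats interval bounds together with $k$ further linear inequalities, and concerns exact solution (Table 2). Section 4 considers robust and nonlinear forward problems. Proofs not given in the text are in the appendix.

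| Case | Sufficient (Theorems 1, 2) | Necessary (Theorem 3) |
|---|---|---|
| $r=0$ | $m$ (Chan and Kaw) | $m$ |
| $r=1$, every standard penalty | $m^2\varepsilon^{-1/2}$ | $m^2\varepsilon^{-1/2}$ |
| $r\ge2$, least squares | $m^{r+1}\varepsilon^{-r/2}$ | $m^{r+1}\varepsilon^{-r/2}$ |
| $r\ge2$, other standard penalties | $m^{r+1}\varepsilon^{-r}$ | $m^{r+1}\varepsilon^{-r/2}$ |

**Table 1.** Number of convex problems for accuracy $\varepsilon$. The first row is exact. The others omit factors depending on $r$ and the scale of the data. The standard penalties, defined in Section 2.1, include hard constraints on the cost.

| | $r=0$ | $r\ge1$ fixed | $r$ unbounded |
|---|---|---|---|
| $k=0$ | P | P | P |
| $k\ge1$ fixed | P | P (Theorem 4) | $\exists\mathbb R$-complete (Theorem 6) |
| $k$ unbounded | P | NP-complete (Theorem 5) | $\exists\mathbb R$-complete (Theorem 6) |

**Table 2.** Complexity of exact recovery for every standard penalty. The first column is due to Chan and Kaw. The first row follows from the substitution used by Rada et al.

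### 1.3. Notation

The matrix $A\in\mathbb R^{m\times n}$ has rows $a_i$, indexed by $I=\{1,\dots,m\}$. We write $e$ for an all-ones vector, $e_i$ for a unit vector, and $\Delta=\{\pi\in\mathbb R^m:\pi\ge0,\ e^\top\pi=1\}$. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP.

## 2. Linear optimization with convex side constraints

The forward problem in this section and the next is

$$\min_x\{c^\top x: Ax\ge b\}.$$

We are given $b$, an observation $\hat x$, and a convex set $\Omega$ of admissible matrices.

### 2.1. Inverse optimization model

Let $G\in\mathbb R^{r\times n}$ and $h_1,\dots,h_m\in\mathbb R^r$ be given, and define

$$X=\{A\in\Omega:A\hat x\ge b\},\qquad s_i(A)=a_i^\top\hat x-b_i,\qquad g_i(A)=Ga_i-h_i .$$

For a closed convex function $f:\mathbb R^r\to\mathbb R\cup\{+\infty\}$, our model is

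$$
\begin{aligned}
\text{NLO-DG}(f):\quad \underset{A,\pi,w}{\text{minimize}}\quad&\sum_{i\in I}\pi_is_i(A)+f(w)\\
\text{subject to}\quad&w=\sum_{i\in I}\pi_ig_i(A),\quad A\in X,\quad \pi\in\Delta .
\end{aligned}
$$

Its optimal value is denoted by OPT. The imputed cost vector is $c=A^\top\pi$, so the first term of the objective is the duality gap $c^\top\hat x-b^\top\pi$. For $r=0$ we set $f=0$ and obtain the model NLO-DG of Chan and Kaw, including its normalization of $\pi$.

We call four choices of $f$ the *standard penalties*:

$$\iota(w)=\begin{cases}0&\text{if }w\le0,\\+\infty&\text{otherwise,}\end{cases}\qquad\|w\|_1,\qquad\|w\|_\infty,\qquad\|w\|_2^2 .$$

The model has two readings.

- **Cost restrictions.** If $h_i=h$ for all $i$, then $w=Gc-h$. The penalty $\iota$ imposes $Gc\le h$, and the other penalties charge deviations from a prior.
- **Multiple observations.** If the rows of $G$ are further observations $\hat x^1,\dots,\hat x^r$ and $h_i=b_ie$, then $w_\ell=c^\top\hat x^\ell-b^\top\pi$ is the duality gap of $\hat x^\ell$. These observations may be infeasible. If no observation is required to be feasible, replace $(\hat x,b)$ by $(0,0)$ in the definitions of $X$ and $s_i$.

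**Assumption 1.** The set $X$ is nonempty and compact. A number $\rho>0$ is known such that $s_i(A)\le\rho$ and $\|g_i(A)\|_2\le\rho$ for all $A\in X$ and $i\in I$.

For finite $f$, an *$\varepsilon$-solution* is a pair $(A,\pi)\in X\times\Delta$ with objective value at most $\mathrm{OPT}+\varepsilon$. For $f=\iota$, it is a pair in $X\times\Delta$ with $w\le\varepsilon e$ and duality gap at most $\mathrm{OPT}+\varepsilon$. We ask for one only when OPT is finite.

We begin by bounding the number of rows that an optimal cost vector needs.

**Lemma 1.** *For each $(A,\pi)\in X\times\Delta$, some $\pi'\in\Delta$ with at most $r+1$ nonzero entries gives the same $w$ and no larger duality gap.*

**Proof.** Minimize $\sum_i\pi_i's_i(A)$ over $\pi'\ge0$ subject to the $r+1$ equations $\sum_i\pi'_ig_i(A)=w$ and $e^\top\pi'=1$. Take an optimal basic solution. ∎

For a positive integer $N$, let $\Pi_N$ contain the vectors of $\Delta$ that have at most $r+1$ nonzero entries, all multiples of $1/N$. Such a vector is specified by $r+1$ indices and $r$ numerators in $\{0,\dots,N-1\}$. It is also an average of $N$ unit vectors. Hence

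$$|\Pi_N|\le\min\{m^{r+1}N^r,\ m^N\}.$$

**Theorem 1.** *For each $\pi\in\Pi_N$, solve the convex problem*

$$t_\pi=\min_{A\in X}\Big\{\sum_i\pi_is_i(A)+f\Big(\sum_i\pi_ig_i(A)\Big)\Big\},\tag{1}$$

*where for $f=\iota$ the condition $w\le0$ is relaxed to $w\le(2r\rho/N)e$. A pair attaining the smallest $t_\pi$ is an $\varepsilon$-solution of NLO-DG$(f)$, with*

1. *$\varepsilon=\beta\rho^2\min\{r,N\}/(2N^2)$ if $\nabla f$ is $\beta$-Lipschitz in the Euclidean norm;*
2. *$\varepsilon=2\Lambda r\rho/N$ if $f$ is $\Lambda$-Lipschitz in the Euclidean norm;*
3. *$\varepsilon=2r\rho/N$ if $f=\iota$.*

**Remark 1.** For $r=0$ we have $\Pi_N=\{e_1,\dots,e_m\}$ and $\varepsilon=0$, which is the solution method of Chan and Kaw. In that case Assumption 1 serves only to ensure that the minima exist. For least squares and $r\ge1$, the choice $N=\lceil\rho\sqrt{r/\varepsilon}\rceil$ gives the bound in Table 1. The choice $N=\lceil\rho^2/\varepsilon\rceil$ gives at most $m^{\lceil\rho^2/\varepsilon\rceil}$ problems for every $r$.

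**Proof.** Take any $(A,\pi)$ with finite objective value. By Lemma 1, assume that $\pi$ has at most $r+1$ nonzero entries. Put $\varphi_i=N\pi_i-\lfloor N\pi_i\rfloor$. Then $\kappa=\sum_i\varphi_i$ is an integer and $\kappa\le\min\{r,N\}$. If $\kappa=0$, then $\pi\in\Pi_N$ already. Otherwise draw indices $i_1,\dots,i_\kappa$ independently from the distribution $\varphi/\kappa$, and let

$$\tilde\pi=\frac1N\big(\lfloor N\pi\rfloor+e_{i_1}+\dots+e_{i_\kappa}\big)\in\Pi_N,\qquad\tilde w=\sum_i\tilde\pi_ig_i(A).$$

We have $\mathbb E\tilde\pi=\pi$. The vector $N(\tilde w-w)$ is a sum of $\kappa$ independent centered vectors, each with norm at most $2\rho$ and mean squared norm at most $\rho^2$. Therefore

$$\|\tilde w-w\|_2\le2\kappa\rho/N,\qquad\mathbb E\|\tilde w-w\|_2^2\le\kappa\rho^2/N^2 .$$

In case 1,

$$f(\tilde w)\le f(w)+\nabla f(w)^\top(\tilde w-w)+\tfrac\beta2\|\tilde w-w\|_2^2,$$

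so the expected objective value of $(A,\tilde\pi)$ exceeds that of $(A,\pi)$ by at most $\varepsilon$. In cases 2 and 3, choose an outcome whose duality gap is at most its mean, and use the bound on $\|\tilde w-w\|_2$. In every case, the smallest value in (1) is at most the objective value of $(A,\pi)$ plus $\varepsilon$. ∎

The quadratic rate in case 1 comes from cancellation of the first-order rounding error, which is unavailable for a hard constraint. For $r=1$, a different family of convex problems restores this rate.

**Theorem 2.** *Let $r=1$, and let $f$ be $\iota$ or the absolute value. An $\varepsilon$-solution can be found by solving at most $m+2m(m-1)\lceil\sqrt{2\rho/\varepsilon}\rceil$ convex problems over $X$.*

#### 2.1.1. A matching lower bound

We now allow an algorithm to choose its convex problems freely and adaptively. It knows all the data except $\Omega$. In one step, it submits any closed convex function $\phi(A)$, which may take the value $+\infty$ and so encode constraints. It receives a minimizer of $\phi$ over $\Omega$, or learns that $\phi=+\infty$ on $\Omega$.

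Our hard instances have the following *standard form*:

$$\hat x=e_1,\qquad b=e,\qquad h_i=e,\qquad Ga=(a_2,\dots,a_{r+1}).$$

The first $r+1$ entries of row $i$ then equal $e+(s_i,g_i)$, so we may specify them through $s_i$ and $g_i$. Such an instance fits both readings of the model. It also has $c_1\ge1$, so the zero cost vector plays no part.

**Theorem 3.** *Let $f$ be a standard penalty, $m\ge2(r+1)$, and $0<\varepsilon\le1/(36\max\{r,1\}^2)$. Every deterministic algorithm that returns an $\varepsilon$-solution must solve at least*

$$\Big\lfloor\frac m{r+1}\Big\rfloor^{r+1}\Big\lfloor\frac1{6r\sqrt\varepsilon}\Big\rfloor^{r}\tag{2}$$

*convex problems on some instance with $n=r+1$ and $\rho=3$. For $r=0$, the second factor is read as $1$.*

**Remark 2.** For $r=0$ the bound is exactly $m$, so the count of Chan and Kaw cannot be reduced. For every fixed $r$ and every standard penalty, the exponent $r+1$ of $m$ in Theorem 1 is optimal.

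**Proof.** *Construction.* Let $\delta=3\sqrt\varepsilon$. Partition $I$ into groups $I_0,\dots,I_r$, each with at least $\lfloor m/(r+1)\rfloor$ rows. Define $u_i\in\mathbb R^r$ by $u_i=0$ for $i\in I_0$ and $u_i=e_j$ for $i\in I_j$, $j\ge1$.

A *label* is a pair $\sigma=(S,p)$. Here $S$ contains one row from each group, and each coordinate of $p\in\mathbb R^r$ is a positive multiple of $\delta$ not exceeding $1/(2r)$. The number of labels is at least (2), which is at least two.

Put $\nu=0$ if $f=\|\cdot\|_2^2$, and $\nu=1$ otherwise. Define $A^\sigma$ in standard form by

$$s_i=1+\mathbf 1[i\notin S]+\|p\|_2^2-(2-\nu)u_i^\top p,\qquad g_i=u_i-\nu p .$$

Then $0\le s_i\le3$ and $\|g_i\|_2\le3$. Let $\Omega_0$ be the convex hull of the midpoints $(A^\sigma+A^\tau)/2$ with $\sigma\ne\tau$, and let $\Omega_\sigma=\operatorname{conv}(\Omega_0\cup\{A^\sigma\})$.

*Objective values.* For $\pi\in\Delta$, put

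$$q=\sum_i\pi_iu_i,\qquad D(\sigma,\pi)=\sum_{i\notin S}\pi_i+\|p-q\|_2^2 .$$

Consider a convex combination $A=\sum_\sigma\lambda_\sigma A^\sigma$, and let $\bar p$ be the corresponding average of the vectors $p$. Then $w=q-\nu\bar p$, and expanding the square gives

$$\sum_i\pi_is_i(A)=1+\sum_\sigma\lambda_\sigma D(\sigma,\pi)-q^\top w.\tag{3}$$

For least squares, $q^\top w=f(w)$. For the two norms, $q^\top w\le f(w)$ because $\|q\|_1\le1$. For $\iota$, the condition $w\le\varepsilon e$ implies $q^\top w\le\varepsilon$.

Taking $A=A^\sigma$ and $\pi$ supported on $S$ with $q=p$ gives objective value $1$. Thus $\mathrm{OPT}\le1$ for $\Omega_\sigma$. Also, OPT is finite for $\Omega_0$, since $q=0$ gives $w\le0$.

We claim that

$$D(\sigma,\pi)+D(\tau,\pi)\ge\delta^2/2\qquad\text{whenever }\sigma\ne\tau.\tag{4}$$

If the labels have different vectors $p$, these are at least $\delta$ apart and (4) follows. Otherwise their row sets differ in some group $I_j$. The left side of (4) is then at least $q_j+2\|p-q\|_2^2$, where $q_0=1-e^\top q$. There are three cases.

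- If $j\ge1$, this is at least $q_j^2+(p_j-q_j)^2\ge p_j^2/2\ge\delta^2/2$.
- If $j=0$ and $q_0\ge1/4$, the claim follows from $\delta\le1/2$.
- If $j=0$ and $q_0<1/4$, then $r\ge1$ and $e^\top(q-p)>1/4$. Hence $2\|p-q\|_2^2\ge1/(8r)\ge\delta^2/2$.

By (4), every $A\in\Omega_0$ has a representation with $\sum_\sigma\lambda_\sigma D(\sigma,\pi)\ge\delta^2/4>2\varepsilon$. By (3), no pair with $A\in\Omega_0$ is an $\varepsilon$-solution for any $\Omega_\sigma$.

*Each convex problem excludes at most one label.* For a submitted function $\phi$, the set $K=\{A:\phi(A)<\min_{\Omega_0}\phi\}$ is convex and disjoint from $\Omega_0$. Suppose that it meets both $\Omega_\sigma$ and $\Omega_\tau$, with $\sigma\ne\tau$. It then contains points

$$\lambda A^\sigma+(1-\lambda)B,\qquad\mu A^\tau+(1-\mu)B',$$

where $B,B'\in\Omega_0$ and $\lambda,\mu>0$. Combining them in the proportion $\mu:\lambda$ gives equal weight to $A^\sigma$ and $A^\tau$. The result lies in $K\cap\Omega_0$, a contradiction. An answer valid for $\Omega_0$ is therefore valid for all but at most one $\Omega_\sigma$.

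Run the algorithm on $\Omega_0$. If it solves fewer problems than there are labels, the same run is valid for some $\Omega_\sigma$. Its output has $A\in\Omega_0$, and so is wrong for $\Omega_\sigma$. ∎

The proof is a resisting-oracle argument in the sense of Nemirovski and Yudin (1983), and its midpoint device resembles the hiding sets of Kaibel and Weltge (2015). It shows that an algorithm must examine separately each choice of $r+1$ rows, one per group, and each way of weighting them at resolution $\sqrt\varepsilon$.

### 2.2. Numerical example

**Example 1.** Let $\hat x=(1,0)$ and $b=(1,1)$. Let $\Omega$ be given by

$$a_{12}=a_{21}=2,\qquad1\le a_{11}\le2,\qquad0\le a_{22}\le1,\qquad a_{11}+a_{22}\ge2 .$$

With an unrestricted cost, $a_{11}=1$ and $c=(1,2)$ give gap zero. Now require $c_2\le1$. Of the two rows, only the second is an acceptable cost vector, and it gives gap $1$.

Mixing the rows does better. Write $a_{22}=1-\theta$. For given $\theta$, the best choices are $a_{11}=1+\theta$ and $\pi_1=\theta/(1+\theta)$, with gap $(1+\theta^2)/(1+\theta)$. The minimum is $2\sqrt2-2$, attained at $\theta=\sqrt2-1$. Thus one cost restriction can make the optimal value irrational.

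## 3. Linear optimization with interval bounds and linking constraints

We turn to exact solution for explicitly given side constraints. Throughout this section, $f$ is a standard penalty.

**Assumption 2.** All data are rational, with encoding length $L\ge mn+k+r$, and

$$\Omega=\{A:\underline A\le A\le\overline A,\ \ \langle W_\ell,A\rangle\le B_\ell\ \text{ for }\ell=1,\dots,k\}.$$

We call the last $k$ inequalities *linking constraints*. Every rational polytope has this form for some $k$. Each of the three duality-gap examples of Chan and Kaw has one linking constraint. The *decision version* of NLO-DG$(f)$ asks whether OPT is at most a given rational number.

### 3.1. Exact solution methods

The case $k=0$ yields to the substitution $z_i=\pi_ia_i$ of generalized linear programming (Dantzig, 1963), as in Rada et al. (2019). We record it to complete Table 2.

**Proposition 1.** *If $k=0$, then NLO-DG$(f)$ reduces to one linear or convex quadratic program of polynomial size.*

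**Proof.** Minimize $\sum_i(z_i^\top\hat x-\pi_ib_i)+f\big(\sum_i(Gz_i-\pi_ih_i)\big)$ subject to $\pi\in\Delta$, $\pi_i\underline a_i\le z_i\le\pi_i\overline a_i$ and $z_i^\top\hat x\ge\pi_ib_i$. If $\pi_i>0$, recover $a_i=z_i/\pi_i$. If $\pi_i=0$, then $z_i=0$ and any feasible row may be used. ∎

This substitution does not preserve the linearity of linking constraints. For $k\ge1$ we instead enumerate a small family of low-dimensional faces. We use two results of real algebraic geometry (Basu et al., 2006, Chapters 13 and 14). Given $M$ integer polynomials of degree at most $D\ge2$ in $v$ variables, each of the following takes time $(MD)^{O(v)}$ times a polynomial in the bit length of the coefficients:

- **(F1)** Listing all sign vectors that the polynomials take on $\mathbb R^v$.
- **(F2)** Minimizing one of them over a set defined by sign conditions on the others. The procedure detects an empty set and returns an algebraic minimizer when a minimizer exists.

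**Theorem 4.** *Under Assumption 2, one can compute an optimal solution of NLO-DG$(f)$ in real algebraic numbers, or determine that $\mathrm{OPT}=+\infty$, in time $L^{O(k+r+1)}$.*

**Remark 3.** The exponent does not depend on $m$ or $n$, although all $mn$ entries may be unknown. Under the exponential time hypothesis, it cannot be replaced by $o(k+r)$; see the appendix.

**Proof.** Let $\mathcal P=\{A:\underline A\le A\le\overline A,\ A\hat x\ge b\}$ and $d=k+r+1$.

*Edge directions.* The polytope $\mathcal P$ is a product of $m$ boxes, each cut by one half-space. Along an edge only one row varies, and at most two of its entries lie strictly between their bounds. Write $E_{ij}$ for the matrix units. Every edge is then parallel to a member of

$$\mathcal E=\{E_{ij}\}\cup\{\hat x_{j'}E_{ij}-\hat x_jE_{ij'}:j<j'\},\qquad|\mathcal E|\le mn^2 .$$

A vertex minimizes a linear function exactly when the function does not decrease along any edge leaving that vertex. Hence the signs of a linear function on $\mathcal E$ determine its face of minimizers in $\mathcal P$.

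*A face containing an optimal matrix.* Suppose OPT is finite. By Lemma 1, there is an optimal pair $(A^*,\pi)$ with $\pi$ supported on a set $S$ of at most $r+1$ rows. Define a linear map into $\mathbb R^d$ by

$$T_\pi(A)=\Big(\langle W_1,A\rangle,\dots,\langle W_k,A\rangle,\ \sum_{i\in S}\pi_ia_i^\top\hat x,\ \sum_{i\in S}\pi_iGa_i\Big).$$

Every matrix in the polytope $Y=\{A\in\mathcal P:T_\pi(A)=T_\pi(A^*)\}$ forms an optimal pair with $\pi$.

For all but finitely many real $\tau$, the function

$$\chi_\tau(A)=\sum_{i,j}\tau^{(i-1)n+j}a_{ij}$$

takes distinct values at distinct vertices of $Y$. Fix such a $\tau$. Let $A'$ be the unique minimizer of $\chi_\tau$ on $Y$, and let $F$ be the face of $\mathcal P$ with $A'$ in its relative interior. Since $A'$ is a vertex of $Y$, the map $T_\pi$ is injective on the affine hull of $F$. Thus $\dim F\le d$.

A linear program with an optimal solution has a strictly complementary primal-dual pair (Goldman and Tucker, 1956). Apply this to the minimization of $\chi_\tau$ over $Y$. Because $A'$ is the only primal optimum, there is $\mu\in\mathbb R^d$ such that $\chi_\tau-\mu^\top T_\pi$ is a combination, with strictly positive coefficients, of the inward normals of all inequalities of $\mathcal P$ active at $A'$. Its set of minimizers over $\mathcal P$ is therefore exactly $F$.

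*Enumeration.* For fixed $S$, the numbers $(\chi_\tau-\mu^\top T_\pi)(E)$, $E\in\mathcal E$, are polynomials of degree at most $mn+1$ in the variables $(\tau,\mu,\pi_S)$. There are at most $d+r+2$ such variables. Use (F1) to list the sign vectors of these polynomials, for every $S$ with at most $r+1$ rows. This takes time $L^{O(d)}$.

For each listed sign vector, use linear programming to find a rational linear function with those signs on $\mathcal E$, and then its face of minimizers in $\mathcal P$. Keep the face if its dimension is at most $d$. By the preceding paragraphs, the pair $(S,F)$ is among those kept.

For each kept pair, solve NLO-DG$(f)$ with $A$ restricted to the face and $\pi$ supported on the row set. Use rational affine coordinates on the face, and at most $r$ auxiliary variables for a polyhedral norm. The restricted problem has $O(d)$ variables, polynomially many constraints, and degree at most four. By (F2), it is solved in time $L^{O(d)}$.

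Every candidate so obtained is feasible, and the best one is optimal. If there is no candidate, then $\mathrm{OPT}=+\infty$. ∎

Enumeration by signs on edge directions is due to Gritzmann and Sturmfels (1993) and Onn and Rothblum (2004), who list the vertices of a fixed projection. Here the projection $T_\pi$ is unknown, and Example 1 shows that the optimum need not be a vertex. The variables $\pi_S$ and $\tau$ deal with these two obstacles.

### 3.2. Limits of exact solution

Neither parameter can be left unbounded in Theorem 4 unless P = NP. The hardness in the next theorem adapts a construction of Matsui (1996).

**Theorem 5.** *For each fixed $r\ge1$, with $k$ part of the input, the decision version of NLO-DG$(f)$ is NP-complete. It is NP-hard already for $m=2$.*

When $r$ is unbounded, a single linking constraint has a larger effect. After the substitution $a_i=z_i/\pi_i$, such a constraint bounds a sum of linear ratios. The next lemma shows that this one inequality can enforce many nonlinear equations at once.

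**Lemma 2.** *For $\xi,\eta\in[1/2,2]$, put $u=54\xi-2\eta$ and $v=27\xi+\eta$, and define*

$$\Phi(\xi,\eta)=\frac{u+v}{v-12}-\frac{u+v}{v+12}-\frac{16(u+v)}{u-12}+\frac{16(u+v)}{u+12}+\frac{216}{u-v}.$$

*Each denominator is positive, and each of the five terms lies in $[-250,250]$. Moreover, $\Phi(\xi,\eta)\ge0$, with equality if and only if $\xi\eta=1$.*

**Proof.** We have $v\ge14$, $u\ge23$, $u-v=27\xi-3\eta\ge15/2$ and $0<u+v<162$. These bounds give the first assertion.

Put $U=u^2-144$ and $V=v^2-144$, so that $U>V>0$ and $U-V=(u-v)(u+v)$. Combining the first two terms and the next two gives

$$\Phi=24(u+v)\Big(\frac1V-\frac{16}U+\frac9{U-V}\Big)=\frac{24\,(U-4V)^2}{UV(u-v)} .$$

Finally, $U-4V=u^2-4v^2+432=432(1-\xi\eta)$. ∎

**Theorem 6.** *If $r$ is part of the input, the decision version of NLO-DG$(f)$ is $\exists\mathbb R$-complete, even for $k=1$. It is also $\exists\mathbb R$-complete to decide whether $e_1$ is optimal for*

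$$\min_x\{e^\top x:Ax\ge e\}\tag{5}$$

*for some $A$ satisfying given interval bounds and a given upper bound on the sum of its entries.*

**Remark 4.** Without the bound on the sum, the question about (5) is answered by one linear program (Rada et al., 2019). With it, the question is not in NP unless $\mathrm{NP}=\exists\mathbb R$. Under the same proviso, it has no exact mixed-integer linear formulation computable in polynomial time.

**Proof.** Both questions can be written as polynomial systems of polynomial size, so they lie in $\exists\mathbb R$.

For hardness we use ETR-INV, which is $\exists\mathbb R$-complete (Abrahamsen et al., 2022). It asks whether a system of equations of the forms $\xi_a=1$, $\xi_a+\xi_b=\xi_c$ and $\xi_a\xi_b=1$ has a solution in $[1/2,2]^p$.

Write the linear equations as $H_t(\xi)=0$, with $H_t$ affine. Add up $\Phi(\xi_a,\xi_b)$ over the product equations, and write the result as $\sum_{\ell=1}^RP_\ell(\xi)/Q_\ell(\xi)$, with five terms per equation and with signs placed in the numerators. By Lemma 2, the system is solvable if and only if some $\xi$ satisfies

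$$\xi\in[1/2,2]^p,\qquad H_t(\xi)=0\ \text{ for all }t,\qquad\sum_{\ell=1}^R\frac{P_\ell(\xi)}{Q_\ell(\xi)}\le0.\tag{6}$$

Let $m=1+3p+R$, and name the coordinates of $\pi$ as follows: $\pi_0$, then $y_j,y_j^-,y_j^+$ for $j\le p$, then $d_\ell$ for $\ell\le R$. For an affine function $H$, let $\tilde H(y,\pi_0)$ be the linear form that equals $\pi_0H(y/\pi_0)$ when $\pi_0\ne0$. Consider the equations

$$
\begin{gathered}
y_j-\tfrac12\pi_0-y_j^-=0,\qquad2\pi_0-y_j-y_j^+=0,\qquad\tilde H_t(y,\pi_0)=0,\\
d_\ell-\tilde Q_\ell(y,\pi_0)=0,\qquad\theta_\ell d_\ell-\tilde P_\ell(y,\pi_0)=0,
\end{gathered}\tag{7}
$$

for all $j,t,\ell$. They have the form $Z(\theta)^\top\pi=0$. Each $\theta_\ell$ is one entry of $Z(\theta)$, and all other entries are constants.

We claim that (6) is solvable if and only if (7) has a solution with

$$\pi\in\Delta,\qquad\theta\in[-250,250]^R,\qquad e^\top\theta\le0 .$$

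Given a solution $\xi$ of (6), set $\pi_0=1$, $y=\xi$, $y^-=\xi-e/2$, $y^+=2e-\xi$, $d_\ell=Q_\ell(\xi)$ and $\theta_\ell=P_\ell(\xi)/Q_\ell(\xi)$. Lemma 2 gives $d_\ell>0$ and the bounds on $\theta$. Rescaling $\pi$ places it in $\Delta$.

Conversely, take such a solution of (7). If $\pi_0=0$, the second equation forces $y=y^+=0$, and then $y^-=0$ and $d=0$. This contradicts $\pi\in\Delta$, so $\pi_0>0$. The first line of (7) shows that $\xi=y/\pi_0$ lies in $[1/2,2]^p$ and satisfies the linear equations. The second line gives $\theta_\ell=P_\ell(\xi)/Q_\ell(\xi)$, so $\xi$ satisfies (6). This direction does not use the interval bounds on $\theta$.

Now take the instance in standard form with $s_i=0$ and with $g_i$ equal to row $i$ of $Z(\theta)$. Its only variable entries are the numbers $1+\theta_\ell$. Its only linking constraint, $e^\top\theta\le0$, bounds the sum of all entries of $A$. Since $w=Z(\theta)^\top\pi$, each of the three finite penalties gives $\mathrm{OPT}\le0$ exactly when (6) is solvable. For $\iota$, append $(-G,-h_i)$ to $(G,h_i)$, so that $w\le0$ forces $w=0$.

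Finally, every constraint of (5) is active at $e_1$. By linear programming duality, $e_1$ is optimal if and only if $A^\top\pi=e$ for some $\pi\ge0$. The first of these equations says $\pi\in\Delta$, and the others then say $Z(\theta)^\top\pi=0$. ∎

System (6) also shows that deciding whether a sum of linear ratios with positive denominators takes a nonpositive value on a polytope is $\exists\mathbb R$-complete. That problem was known to be NP-hard (Matsui, 1996).

### 3.3. Numerical example

**Example 2.** The system $\xi_1=1$, $\xi_1+\xi_2=\xi_3$, $\xi_2\xi_3=1$ has one solution in $[1/2,2]^3$, with $\xi_2=(\sqrt5-1)/2$. The reduction produces a $15\times19$ matrix with five unknown entries. Exactly one admissible matrix makes $e_1$ optimal for (5). Its fifth unknown entry is

$$1+\frac{216}{27\xi_2-3\xi_3}=1+\frac{72}{4\sqrt5-5}.$$

All the data are rational and the observation can be explained exactly, but no rational admissible matrix explains it.

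## 4. Robust and nonlinear optimization

We now consider the forward problem

$$\min_x\{c^\top x:\psi_i(x,\theta)\ge0\ \text{ for all }i\in I\},$$

with an unknown parameter $\theta\in\mathcal T$.

**Assumption 3.** The set $\mathcal T$ is nonempty, compact and convex, and $\hat x$ is feasible for every $\theta\in\mathcal T$. Each $\psi_i(\cdot,\theta)$ is concave and $M$-Lipschitz on $\mathbb R^n$. Each $\psi_i(x,\cdot)$ is convex and continuous on $\mathcal T$.

With compact side constraints, this covers both robust models of Chan and Kaw. Under interval uncertainty, $\psi_i$ is affine in the half-widths. Under cardinality constrained uncertainty, $\psi_i$ is convex and nonincreasing in the budget $\Gamma_i$. In both cases the parameters that keep $\hat x$ feasible form a convex set. Ellipsoidal uncertainty with an unknown radius is covered as well.

### 4.1. Inverse optimization model

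We minimize the Lagrangian duality gap plus a penalty on the cost:

$$\underset{\theta\in\mathcal T,\ \pi\in\Delta,\ c}{\text{minimize}}\quad c^\top\hat x-\inf_x\Big\{c^\top x-\sum_i\pi_i\psi_i(x,\theta)\Big\}+f(Gc-h).\tag{8}$$

**Theorem 7.** *Under Assumption 3, Theorem 1 holds for problem (8), with $g_i=Ga_i-h$, $\rho=M\|G\|_2+\|h\|_2$, and $X$ replaced by the closed convex set*

$$X'=\{(\theta,s,A):\theta\in\mathcal T,\ \ s_i+a_i^\top(x-\hat x)\ge\psi_i(x,\theta)\ \text{ for all }x\in\mathbb R^n,\ i\in I\}.$$

*For $r=0$, the optimal value is $\min_{i\in I}\min_{\theta\in\mathcal T}\psi_i(\hat x,\theta)$.*

**Remark 5.** The last formula contains the reductions in Theorems 1, 3 and 5 of Chan and Kaw. For $r\ge1$, the convex problems over $X'$ are semi-infinite in general.

The lower bound of Theorem 6 also carries over.

**Proposition 2.** *It is $\exists\mathbb R$-hard to decide whether some admissible uncertainty set makes a given point robustly optimal for a known cost vector. This holds under interval uncertainty and under cardinality constrained uncertainty, even if the unknown parameters are subject only to individual bounds and one bound on their sum.*

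## 5. Conclusion

The theorem of Chan and Kaw is the case $r=0$ of a method that examines $r+1$ rows at a time. With general convex side constraints, the resulting factor $m^{r+1}$ is unavoidable. With interval bounds, exact recovery remains polynomial for any fixed numbers of linking constraints and cost restrictions or observations. Table 2 gives the complexity when either number grows.

We have not determined the optimal dependence on $\varepsilon$ for nonsmooth penalties with $r\ge2$, where the exponent lies between $r/2$ and $r$. The algorithm of Theorem 4 relies on general routines of real algebraic geometry, and a practical version for small $k$ and $r$ remains to be developed.

## Appendix A. Proofs

**Proof of Theorem 2.** Introduce a scalar variable $\gamma$, and define affine functions of $(A,\gamma)$ by

$$(y_i,z_i)=\begin{cases}(s_i-\gamma,\ g_i)&\text{if }f=\iota,\\(s_i+g_i-\gamma,\ s_i-g_i-\gamma)&\text{if }f=|\cdot|.\end{cases}$$

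Then OPT is the least $\gamma$ for which some $(A,\pi)\in X\times\Delta$ has $\pi^\top y\le0$ and $\pi^\top z\le0$. It suffices to find $(A,\pi,\gamma)$ with

$$\gamma\le\mathrm{OPT},\qquad\pi^\top y\le\varepsilon,\qquad\pi^\top z\le\varepsilon.\tag{9}$$

Let $N=\lceil\sqrt{2\rho/\varepsilon}\rceil$. We minimize $\gamma$ over $A\in X$ under each of the following systems, and keep the best result.

(a) For each $i$, require $y_i\le\varepsilon$ and $z_i\le\varepsilon$.

(b) For each ordered pair $i\ne j$ and each $\lambda\in\{\ell/N,\ N/\ell:\ell=1,\dots,N\}$, require

$$y_i,z_j\le0,\qquad y_j,z_i\ge\varepsilon,\qquad\lambda(y_j-\varepsilon)+\lambda^{-1}(z_i-\varepsilon)\le2\sqrt{y_iz_j}.$$

System (b) is convex because the geometric mean of $-y_i$ and $-z_j$ is concave. The use of $\lambda$ to bound a product follows Konno and Kuno (1992).

*Every solution yields a suitable $\pi$.* In (a), take $\pi=e_i$. In (b), the inequality of arithmetic and geometric means gives

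$$(y_j-\varepsilon)(z_i-\varepsilon)\le y_iz_j\le(\varepsilon-y_i)(\varepsilon-z_j).$$

Take $\pi$ supported on $\{i,j\}$ with $\pi_i:\pi_j=(y_j-\varepsilon):(\varepsilon-y_i)$. Then $\pi^\top y=\varepsilon$ and $\pi^\top z\le\varepsilon$.

*Some system is feasible at $\gamma=\mathrm{OPT}$.* By Lemma 1, take an optimal pair supported on at most two rows. Suppose that no system (a) holds there. Then the support has two rows, each with a coordinate exceeding $\varepsilon$, and these cannot be the same coordinate. Name the rows so that $y_j>\varepsilon$ and $z_i>\varepsilon$. The inequalities $\pi_jy_j\le-\pi_iy_i$ and $\pi_iz_i\le-\pi_jz_j$ give $y_i,z_j<0$ and $y_jz_i\le y_iz_j$. Also $y_j,z_i\le2\rho$, since $\mathrm{OPT}\ge0$.

If $z_i\le y_j$, choose $\lambda$ within $1/N$ of $\sqrt{z_i/y_j}$. Otherwise choose $1/\lambda$ within $1/N$ of $\sqrt{y_j/z_i}$. In both cases,

$$(\lambda\sqrt{y_j}-\sqrt{z_i})^2\le\frac{2\rho}{N^2}\max\{1,\lambda^2\}\le\varepsilon(1+\lambda^2).$$

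Expanding and dividing by $\lambda$ yields

$$\lambda(y_j-\varepsilon)+\lambda^{-1}(z_i-\varepsilon)\le2\sqrt{y_jz_i}\le2\sqrt{y_iz_j}.$$

Thus a system (b) holds, and the best result satisfies (9). ∎

**Proof of the lower bound in Remark 3.** A subset sum instance consists of positive integers $\alpha_1,\dots,\alpha_p$ and a target $\alpha_0$. Under the exponential time hypothesis, there is $\delta>0$ such that instances with polynomially long numbers cannot be solved in time $O(2^{\delta p})$. This follows from sparsification (Impagliazzo et al., 2001) and the usual reduction from 3-SAT.

Split the numbers into $r$ blocks of size at most $\lceil p/r\rceil$. Create one row $i$ for each subset of each block. Let $v_i$ be the sum of that subset and $j(i)$ its block. In standard form, fix $g_i=e_{j(i)}-e/r$, let $s_i$ vary in $[0,1]$, and impose

$$\sum_i(1-s_i)\le r,\qquad\sum_iv_i(1-s_i)=\alpha_0 .$$

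Thus $k=3$. The entries of $w$ sum to zero, so $f(w)=0$ exactly when each block has $\pi$-mass $1/r$. Objective value zero therefore requires a row with $s_i=0$ in every block. The first linking constraint forces $s_i=1$ for all other rows, and the equation says that the selected subsets sum to $\alpha_0$. Conversely, any such selection gives value zero.

The instance has length $L=2^{O(p/r)}p^{O(1)}$. An exponent $o(k+r)$ would contradict the bound above for a large fixed $r$. ∎

**Proof of Theorem 5.** *Membership.* Take an optimal pair whose $\pi$ has support $S$, with $|S|\le r+1$. The objective depends on $A$ only through the vector $(\sum_i\pi_is_i(A),w)\in\mathbb R^{r+1}$, which is affine in $A$. By Carathéodory's theorem, $A$ can be replaced by a convex combination of $r+2$ vertices of $X$. These vertices and $S$ form a certificate of polynomial size. Checking it is a polynomial optimization problem in $O(r)$ variables, which (F2) solves in polynomial time.

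*Hardness.* It suffices to treat $r=1$, since $g_i$ can be padded with zeros. Take a subset sum instance with $0\le\alpha_0\le\sum_j\alpha_j$. Introduce variables $\xi_j\in[0,1]$ and $\eta_{j\ell}\in[0,1]$ for $j<\ell$, subject to

$$\sum_j\alpha_j\xi_j=\alpha_0,\qquad\eta_{j\ell}\ge\xi_j+\xi_\ell-1 .$$

Following Matsui (1996), define

$$u=\sum_j6^{-j}\xi_j,\qquad z=\sum_j6^{-2j}\xi_j+2\sum_{j<\ell}6^{-j-\ell}\eta_{j\ell}.$$

Put $\mu_j=\min\{\xi_j,1-\xi_j\}$. Then $\xi_j-\xi_j^2\ge\mu_j/2$ and

$$\eta_{j\ell}-\xi_j\xi_\ell\ge-\min\{\xi_j\xi_\ell,(1-\xi_j)(1-\xi_\ell)\}\ge-\mu_j .$$

It follows that

$$z-u^2\ge\sum_j6^{-2j}\mu_j\Big(\frac12-\frac25\Big)\ge0 .$$

Hence $z=u^2$ forces $\xi$ to be binary. For binary $\xi$, equality is attained with $\eta_{j\ell}=\xi_j\xi_\ell$.

Define $\nu$ as in the proof of Theorem 3, and take two rows in standard form:

$$(s_1,g_1)=(1+z-(2-\nu)u,\ 1-\nu u),\qquad(s_2,g_2)=(1+z,\ -\nu u).$$

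Store $\xi$ and $\eta$ in further columns of the first row, with zeros below them. All the relations above are linear, and they define a polytope $\Omega$ on which $s_1,s_2\ge0$.

For $\pi=(q,1-q)$ we have $w=q-\nu u$, and the objective equals

$$1+(z-u^2)+(u-q)^2+\big(f(w)-qw\big).$$

The last term is nonnegative for each standard penalty, and it vanishes when $q=u$. Therefore $\mathrm{OPT}\le1$ if and only if the subset sum instance has a solution. ∎

**Proof of Theorem 7.** For fixed $(\theta,\pi,c)$, the duality gap in (8) is

$$\sup_x\Big\{\sum_i\pi_i\psi_i(x,\theta)-c^\top(x-\hat x)\Big\}.$$

The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates, with the infimum attained (Rockafellar, 1970, Theorem 16.4). The gap therefore equals

$$\min_{A:\,A^\top\pi=c}\ \sum_{i:\,\pi_i>0}\pi_i\sup_x\{\psi_i(x,\theta)-a_i^\top(x-\hat x)\}.$$

For rows with $\pi_i=0$, take $s_i=\psi_i(\hat x,\theta)$ and let $a_i$ be a supergradient at $\hat x$. The gap is then the minimum of $\sum_i\pi_is_i$ over $(s,A)$ with $(\theta,s,A)\in X'$ and $A^\top\pi=c$. Thus (8) is NLO-DG$(f)$ with $X'$ in place of $X$.

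On $X'$, setting $x=\hat x$ shows that $s_i\ge0$. Setting $x=\hat x-ta_i$ and letting $t\to\infty$ shows that $\|a_i\|_2\le M$. Hence $\|g_i\|_2\le\rho$, which is the only bound used in the proof of Theorem 1. Each feasible problem (1) attains its minimum, because its sublevel sets are compact once the rows with $\pi_i=0$ are omitted.

For $r=0$ and $\pi=e_i$, the least admissible $s_i$ at a given $\theta$ is $\psi_i(\hat x,\theta)$, attained when $a_i$ is a supergradient at $\hat x$. This gives the final formula. ∎

**Proof of Proposition 2.** Use the instance (5) constructed for Theorem 6. Give the entry $1+\theta_\ell$ the nominal value $-249$ and an unknown half-width $\alpha_\ell\in[0,500]$, subject to $\sum_\ell\alpha_\ell\le250R$.

All robust constraints are active at $e_1$. By duality, $e_1$ is robustly optimal exactly when some realization $A$ satisfies $A^\top\pi=e$ with $\pi\ge0$.

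Every realization has $\theta_\ell\le\alpha_\ell-250$, and so $e^\top\theta\le0$. The converse direction in the proof of Theorem 6 then gives a solution of (6). In the other direction, a solution of (6) is realized by $\alpha_\ell=\theta_\ell+250$.

Each row has at most one uncertain entry. Cardinality constrained uncertainty with half-width $500$ and budget $\Gamma_\ell=\alpha_\ell/500$ therefore gives the same robust problem. ∎
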